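\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Neural Operators beyond Bounded Variation:\\ A Schatten Scale with Sharp Approximation and Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReLU variation space of operators between Hilbert spaces is built from vector measures of bounded variation, and its linear elements are the trace-class operators. We ask what happens when bounded variation is dropped. The linear elements then become exactly the Hilbert--Schmidt operators, and the two spaces are the ends of a scale $\VV_p$, $1\le p\le2$, whose linear part is the Schatten class $S_p$. For every input law with a finite second moment, we bound the worst-case error of width-$N$ networks on $\VV_p$ above and below by $N^{1/2-1/p}$ times a Kolmogorov width of the set of scalar neurons. For Gaussian inputs with covariance eigenvalues of order $j^{-\alpha}$, this width has order $(\log N)^{-\alpha/2-3/4}$, and for $1<p\le2$ the minimax squared risk from $K$ samples has order $K^{p/2-1}(\log K)^{-p(\alpha/2+3/4)}$. Algebraic rates therefore extend well beyond bounded variation and end exactly at the Hilbert--Schmidt endpoint. Least squares with a decoder of limited dimension attains the minimax risk. For $1<p<2$, least squares with the norm constraint alone misses it by a power of $K$.
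\end{abstract}

\section{Introduction}

Lipschitz or finitely differentiable operators between infinite-dimensional spaces cannot in general be approximated or learned at algebraic rates \cite{Lan,AGM,Liu}. One remedy is to restrict the target to a space adapted to neural networks, as the Barron and variation spaces do for functions of finitely many variables \cite{Bar,Bach,EMW,SX}. Vector-valued versions were studied in \cite{Kor,SPLN}. Yang and Shi \cite{YS} developed such a theory for encoder--decoder neural operators. Their space $\VV$ consists of integrals of neurons against Hilbert-valued measures of bounded variation. Up to encoding errors and logarithms, they obtain approximation error $N^{-1/2}$ with $N$ neurons and squared prediction error $K^{-1/2}$ with $K$ samples. Later work treats uniform approximation in Banach spaces \cite{LS} and spectral Barron regularity of elliptic solution operators \cite{CGHL}.

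Yang and Shi also prove that a linear operator lies in the ReLU space $\VV$ only if it is of trace class. This excludes, for example, $(I-\Delta)^{-1}$ on $L^2(\mathbb T^2)$. The restriction comes from a hypothesis that is invisible in finite dimensions. Every countably additive measure with values in $\R^n$ has bounded variation. A Hilbert-valued measure need not, although continuous functions can still be integrated against it. We therefore ask:
\begin{quote}
\emph{Which operators are represented by arbitrary vector measures, and how much of bounded variation is needed for algebraic approximation and learning?}
\end{quote}
We have not found this question in the literature. Our answer has three parts.

\noindent\textbf{(1) Operator-space structure:}
Arbitrary vector measures generate a space $\WW$ whose linear part is $S_2$. An operator has all of its scalar observables in the scalar variation space if and only if it is a bounded linear operator plus an element of $\WW$. Between $\VV_1=\VV$ and $\VV_2=\WW$ lie Banach spaces $\VV_p$ in which linear operators have norm $\|T\|_{\VV_p}=2\|T\|_{S_p}$.

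\noindent\textbf{(2) Sharp approximation for every input law:}
Let $w_N$ be the Kolmogorov width of the set of scalar neurons. Up to constant factors in the error and in the index of $w$, the worst-case error of $N$ neurons on the unit ball of $\VV_p$ is $N^{1/2-1/p}w_N$. The lower bound applies to every architecture with an $N$-dimensional linear decoder. We determine the order of $w_N$ for Gaussian inputs with algebraically decaying covariance spectrum.

\noindent\textbf{(3) Minimax rates and the role of the decoder:}
For these inputs and $1<p\le2$, the minimax squared risk has order $K^{p/2-1}w_K^p$, including the logarithmic factor. Norm-constrained least squares attains it if the decoder dimension is limited. Without this limit, its worst-case risk is $K^{1/2-1/p+o(1)}$ for $1<p<2$. Thus norm control alone, which suffices in \cite{YS}, is suboptimal throughout the interior of the scale.

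Section~\ref{s2} defines the spaces. Sections~\ref{s3} and~\ref{s4} state the approximation and generalization theorems and compare them with earlier work, and Sections~\ref{s5} and~\ref{s6} prove them. The appendices contain two probabilistic tools and the proofs of the structural propositions.

\section{Semivariation and the Schatten Scale}\label{s2}

Let $\U,\V$ be infinite-dimensional separable real Hilbert spaces. Write $\bar u=(1,u)\in\overline\U=\R\oplus\U$ and $\omega(u)=\|\bar u\|$. Let $\B$ be the closed unit ball of $\overline\U$ with its weak topology, which is compact and metrizable. For $h\in\B$ and $u\in\U$ put
\[
\phi_h(u)=\ip{\bar u}{h}_+,\qquad \Phi(u)=[h\mapsto\phi_h(u)]\in C(\B).
\]
The Schatten norm is $\|\cdot\|_{S_r}$, and $S_\infty$ denotes all bounded operators with the operator norm. Throughout,
\[
1\le p\le2,\qquad \frac1r=\frac1p-\frac12,\qquad\text{so that }2\le r\le\infty .
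\]

\subsection{Encoder--Decoder Architectures}

Let $\rho$ be a Borel probability measure on $\U$ with finite second moment. We write $\|\cdot\|_\rho$ for the norm of both $L^2_\rho$ and $L^2_\rho(\V)$. A \emph{network with $N$ neurons} is a map $\sum_{i\le N}\phi_{h_i}b_i$ with $h_i\in\B$ and $b_i\in\V$. Let $P_m^\U$ and $P_n^\V$ be the orthogonal projections onto given subspaces $\U_m$ and $\V_n$ of dimensions $m$ and $n$. The network is an \emph{$(m,n)$ encoder--decoder network} if all $b_i\in\V_n$ and all $h_i\in\B_m:=\B\cap(\R\oplus\U_m)$. We measure the input encoding error by
\[
\epsilon_m=\sup_{\|a\|\le1}\big\|\ip{(I-P_m^\U)\,\cdot}{a}\big\|_\rho\le\|I-P_m^\U\|_\rho .
\]
If $\U_m$ is spanned by $m$ leading eigenvectors of $\int u\otimes u\,d\rho$ (the PCA encoder), then $\epsilon_m^2\le m^{-1}\int\|u\|^2d\rho$. The \emph{rank} of a map into $\V$ is the dimension of the span of its range.

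\subsection{The Spaces $\WW$ and $\VV_p$}

The space $\VV=\VV(\U;\V)$ of \cite{YS} consists of the maps
\begin{equation}\label{rep}
G(u)=\int_\B\phi_h(u)\,d\Lambda(h)
\end{equation}
for which $\Lambda$ has bounded variation, normed by the least total variation. An arbitrary countably additive $\V$-valued Borel measure has finite \emph{semivariation} $\sup_{\|z\|\le1}\|\ip{\Lambda}{z}\|_{\rm TV}$. Integration identifies such measures isometrically with the bounded operators $C(\B)\to\V$ \cite[Chapter VI]{DU}.

\begin{definition}
The space $\WW$ consists of all maps \eqref{rep} with $\Lambda$ countably additive, normed by the infimum of the semivariation. The space $\VV_p$ consists of all maps $G=A\Phi$, where $\nu$ is a Borel probability measure on $\B$ and $A\in S_r(L^2(\nu),\V)$. Its norm is the infimum of $\|A\|_{S_r}$ over all such pairs $(\nu,A)$.
\end{definition}

\begin{proposition}[The scale]\label{p:scale}
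Each $\VV_p$ is a Banach space, and the following hold.
\begin{enumerate}[(1)]
\item $\VV_1=\VV$ isometrically, and $\VV_2=\WW$ with $\|G\|_\WW\le\|G\|_{\VV_2}\le\sqrt{\pi/2}\,\|G\|_\WW$.
\item A bounded linear operator $T:\U\to\V$ lies in $\VV_p$ if and only if $T\in S_p$, and then $\|T\|_{\VV_p}=2\|T\|_{S_p}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Scalar observables]\label{p:weak}
A map $G:\U\to\V$ satisfies $\ip{G(\cdot)}{z}\in\VV(\U;\R)$ for every $z\in\V$ if and only if $G=T+G_0$ with $T$ bounded linear and $G_0\in\WW$.
\end{proposition}

The proofs are in Appendices~\ref{aB} and~\ref{aC}. We will use four elementary facts about $G=A\Phi$.
\begin{enumerate}[(a)]
\item $\|G(u)\|\le\|A\|\,\omega(u)$.
\item Composing $G$ with an orthogonal projection on either side does not increase its norm. Pushing $\nu$ forward represents $G\circ P_m^\U$ by a measure on $\B_m$. Moreover $\|G-G\circ P_m^\U\|_\rho\le\epsilon_m\|G\|_{\VV_p}$, since ReLU is $1$-Lipschitz.
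\item If $G$ has rank at most $n$, then $\|G\|_\VV\le n^{1-1/p}\|G\|_{\VV_p}$. To see this, compose $A$ with the projection onto the span of the range of $G$ and apply H\"older's inequality.
\item For every $n\ge1$ we can write $A=A_1+A_2$, where $A_1$ has rank at most $n$,
\[
\|A_1\|_{S_2}\le n^{1-1/p}\|A\|_{S_r},\qquad \|A_2\|\le n^{1/2-1/p}\|A\|_{S_r}.
\]
Truncate the singular value expansion if $p<2$, and take $A_1=0$ if $p=2$.
\end{enumerate}

\noindent\textbf{Examples.}
On $L^2(\mathbb T^d)$ with $d\in\{2,3\}$, the operator $(I-\Delta)^{-1}$ belongs to $\VV_p$ exactly when $p>d/2$. For nonlinear examples, let $W:\overline\U\to L^2(\mu)$ be Hilbert--Schmidt and $A\in S_r(L^2(\mu),\V)$. Then
\[
\big\|u\mapsto A[(W\bar u)_+]\big\|_{\VV_p}\le\|A\|_{S_r}\|W\|_{S_2}.
\]
Indeed, write $(W\bar u)(x)=\ip{\bar u}{k_x}$ and let $\nu$ be the normalized image of $\|k_x\|^2d\mu(x)$ under $x\mapsto k_x/\|k_x\|$. In particular, $\WW$ contains the map $u\mapsto u_+$ from $H^s(\mathbb T^d)$, $s>d/2$, to $L^2(\mathbb T^d)$, followed by any bounded linear operator.

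\noindent\textbf{Relation to other scales.}
Scalar Barron spaces are known to be unions of reproducing kernel Hilbert spaces indexed by $\nu$ \cite{EMW,FHLS}. The $L^p$-type spaces studied in \cite{LLS} are subspaces of the Barron space. Our scale runs in the opposite direction, and all its members coincide for scalar outputs. Vardi, Shamir and Srebro \cite{VSS} compare spectral and Frobenius constraints on the \emph{hidden} layer of a scalar network. Here it is the constraint on the \emph{output} layer that varies.

\section{Operator Approximation Theory in the Schatten Scale}\label{s3}

The rates are governed by the Kolmogorov width
\[
w_N=\inf_{E\subset L^2_\rho,\ \dim E\le N}\ \sup_{h\in\B}\ \dist(\phi_h,E)\le\|\omega\|_\rho .
\]
By dominated convergence, $h\mapsto\phi_h$ is continuous from $\B$ to $L^2_\rho$. The neurons therefore form a compact set, and $w_N\to0$.

\begin{theorem}[Two-sided finite-width bounds]\label{t:app}
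Let $1\le p\le2$ and $m,n,N\ge1$.
\begin{enumerate}[(1)]
\item For every $G\in\VV_p$ there is a network $F$ with at most $3N$ neurons such that $\|G-F\|_\rho\le3N^{1/2-1/p}w_N\|G\|_{\VV_p}$. There is also an $(m,n)$ encoder--decoder network $F$ with at most $3N$ neurons such that
\[
\|G-F\|_\rho\le\underbrace{\epsilon_m\|G\|_{\VV_p}}_{\text{input encoding}}+\underbrace{\|(I-P_n^\V)G\|_\rho}_{\text{output encoding}}+\underbrace{3N^{1/2-1/p}w_N\|G\|_{\VV_p}}_{\text{finite width}} .
\]
\item There is $G$ with $\|G\|_{\VV_p}\le1$ such that every measurable map $F$ of rank at most $N$ satisfies
\[
\|G-F\|_\rho\ge\tfrac14N^{1/2-1/p}w_{4N}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Gaussian widths]\label{t:gauss}
Let $\rho$ be centered Gaussian with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Then $w_N\ge c_\eta N^{-\eta}$ for every $\eta>0$. If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, then
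\[
w_N\asymp(\log N)^{-\alpha/2-3/4}\qquad(N\ge2).
\]
\end{theorem}

In the latter case, the worst-case error of $N$ neurons on the unit ball of $\VV_p$ has exact order
\[
N^{1/2-1/p}(\log N)^{-\alpha/2-3/4}.
\]
Adding depth between a linear encoder and an $N$-dimensional linear decoder does not improve it. At $p=2$ no algebraic rate holds for any Gaussian law of infinite rank, although every scalar observable of the target is then approximable at the rate $N^{-1/2}$. The obstruction is nonlinear, since a linear element of $\VV_p$ is within $O(N^{-1/p})$ of an operator of rank $N$.

\noindent\textbf{Comparison with earlier approximation results.}
The bounds of \cite{YS} are upper bounds. Combined with (d), their corollary for general targets gives $N^{1/2-1/p}$, which omits the factor $w_N$ and does not decay at $p=2$. On the other hand, they bound the outer weights of the approximant and treat $L^q$ errors, which we do not. Widths of scalar two-layer networks in a fixed dimension were studied in \cite{Bar,SX,WL}. In particular, Wu and Long \cite{WL} relate them to tails of kernel eigenvalues, as we do below. Weighted Hermite expansions were used for Lipschitz operators under Gaussian measures in \cite{AGM,Liu}. Our index sets are of the same type as in \cite{Liu}. To use the decay of the Hermite coefficients of ReLU, we replace the derivative estimate there by a maximal inequality.

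\section{Generalization of Operator Learning in the Schatten Scale}\label{s4}

We observe $K$ independent copies $(u_k,v_k)$ of $(u,v)$, where $u\sim\rho$, $v=G(u)+\varepsilon$, and $\|G\|_{\VV_p}\le1$.

\begin{assumption}[Sub-Gaussian input and noise]\label{ass}
For all $t\ge0$, $\mathbb P\{\omega(u)>t\}\le2e^{-t^2/C_u^2}$. Moreover, $\E[\varepsilon\mid u]=0$ and $\E[e^{\|\varepsilon\|^2}\mid u]\le2$.
\end{assumption}

For an estimator $\widehat G$, let $\mathcal R_K(\widehat G)$ be the supremum of $\E\|\widehat G-G\|_\rho^2$ over all such targets and noise laws. Let $\mathcal R_K^*$ be its infimum over all estimators, which may depend on $\rho$.

Take the PCA encoder with $m=\lceil\sqrt K\rceil$. For $n\in\mathbb N\cup\{\infty\}$ set
\[
\mathcal F_n=\{F:\ \|F\|_{\VV_p}\le1,\ F=F\circ P_m^\U,\ \operatorname{rank}F\le n\}.
\]
Let $\widehat G_n$ be any measurable choice in $\mathcal F_n$ whose empirical risk $K^{-1}\sum_k\|F(u_k)-v_k\|^2$ is within $1/K$ of the infimum. This is norm-constrained least squares with a learned decoder of dimension $n$. Discretizing $\nu$ on $\B_m$ shows that finite networks are pointwise dense in $\mathcal F_n$, so $\widehat G_n$ can be taken to be one.

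\begin{theorem}[Minimax rates]\label{t:stat}
Let $1<p\le2$, let Assumption~\ref{ass} hold, and let $K$ be sufficiently large.
\begin{enumerate}[(1)]
\item If $p<2$ and $n=\lceil K^{p/2}\rceil$, then $\mathcal R_K(\widehat G_n)\le CK^{p/2-1}$, where $C$ depends only on $p$ and $C_u$.
\item There are absolute constants $c,n_0>0$ such that $\mathcal R_K^*\ge c\min\{n^{1-2/p}w_{2n}^2,\ n/K\}$ for all $n\ge n_0$.
\item Suppose that $0<w_N\le C_0w_{N^2}$ for all $N\ge2$. Put $n=\lceil(Kw_K^2)^{p/2}\rceil$ if $p<2$, and $n=\lceil\sqrt K\rceil$ if $p=2$. Then
\[
\mathcal R_K^*\asymp\mathcal R_K(\widehat G_n)\asymp K^{p/2-1}w_K^p .
\]
\end{enumerate}
In particular, for centered Gaussian inputs with $\lambda_j\asymp j^{-\alpha}$,
\[
\mathcal R_K^*\asymp K^{p/2-1}(\log K)^{-p(\alpha/2+3/4)}.
\]
\end{theorem}

\begin{theorem}[Norm control alone is suboptimal]\label{t:erm}
Let $1<p<2$, and let $\rho$ be centered Gaussian with $\lambda_j\asymp j^{-\alpha}$. For every choice of $\widehat G_\infty$,
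\[
\mathcal R_K(\widehat G_\infty)=K^{1/2-1/p+o(1)} .
\]
\end{theorem}

The exponents $1/p-1/2$ and $1-p/2$ agree at $p=1$ and at $p=2$, and the first is strictly smaller in between. At $p=3/2$ they are $1/6$ and $1/4$.

\noindent\textbf{Comparison with earlier generalization results.}
As $p\downarrow1$, the minimax exponent tends to the exponent $1/2$ of \cite{YS}. For the same Gaussian inputs, Liu \cite{Liu} proved that the minimax squared risk over bounded Lipschitz maps has order $(\log K)^{-\alpha}$ for Hilbert-valued outputs and $(\log K)^{-\alpha-1}$ for scalar outputs. On $\WW$ it has order $(\log K)^{-\alpha-3/2}$. Dropping bounded variation altogether thus leaves only a logarithmic advantage over Lipschitz continuity. Suboptimality of least squares on very large classes goes back to Birg\'e and Massart \cite{BM}; see also \cite{KRG}. Here it is caused entirely by the output space, since the scalar class does not depend on $p$.

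\noindent\textbf{Remarks on scope.}
Our estimator uses the PCA subspace of $\rho$, and its tuning uses $p$ and the order of $w_K$. We make no claim about computational cost. The noise laws in the lower bounds depend on $K$, as Assumption~\ref{ass} permits. Theorem~\ref{t:stat} does not address the logarithmic factor at $p=1$.

\section{Proofs of Theorems \ref{t:app} and \ref{t:gauss}}\label{s5}

For a probability measure $\nu$ on $\B$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\int\phi_h\otimes\phi_h\,d\nu$ on $L^2_\rho$. Ky Fan's principle gives
\begin{equation}\label{tail}
t_N(\nu):=\sum_{j>N}\mu_j=\inf_{\dim E\le N}\int\dist(\phi_h,E)^2\,d\nu(h)\le w_N^2 .
\end{equation}
Let $D_k(h_1,\dots,h_k)$ denote the Gram determinant of $\phi_{h_1},\dots,\phi_{h_k}$. Then
\begin{equation}\label{gram}
D_{k+1}(h_1,\dots,h_k,h)=D_k(h_1,\dots,h_k)\,\dist\big(\phi_h,\operatorname{span}_{i\le k}\phi_{h_i}\big)^2 .
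\end{equation}

\subsection{The Upper Bound}

Write $G=A\Phi$ with $A\in S_r(L^2(\nu),\V)$. We first choose neurons by volume sampling \cite{DRVW,GS}. We then apply Maurey's argument to the residuals, a combination of linear approximation and sampling that is also used in \cite{SX}.

Let $k=2N-1$, and let $\mathsf e_k$ be the $k$-th elementary symmetric function of $(\mu_j)$. The Cauchy--Binet formula gives $\int D_k\,d\nu^{\otimes k}=k!\,\mathsf e_k$. Every set of $2N$ indices contains at least $N$ indices larger than $N$, so $N\mathsf e_{k+1}\le\mathsf e_k\,t_N(\nu)$. If $\mathsf e_k>0$, draw $(h_1,\dots,h_k)$ with density proportional to $D_k$, and let $E$ be the span of these neurons. By \eqref{gram}, the expectation of $\int\dist(\phi_h,E)^2d\nu$ is $2N\mathsf e_{k+1}/\mathsf e_k\le2w_N^2$. If $\mathsf e_k=0$, fewer than $k$ neurons span $\nu$-almost all of them. In both cases there is a span $E$ of fewer than $2N$ neurons whose orthogonal projection $\Pi$ satisfies
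\[
\int\|R_h\|_\rho^2\,d\nu(h)\le2w_N^2,\qquad R_h:=\phi_h-\Pi\phi_h .
\]

Let $\Pi$ act coordinatewise on $\V$-valued maps. Then $\Pi G$ is a network built on these neurons, and $G-\Pi G=AR$, where $R(u)=[h\mapsto R_h(u)]$. Split $A=A_1+A_2$ by (d) with $n=N$. The second part satisfies
\[
\|A_2R\|_\rho\le\sqrt2\,N^{1/2-1/p}w_N\|A\|_{S_r}.
\]
The first has a kernel: $A_1f=\int fa\,d\nu$ with $\|a\|_{L^2(\nu;\V)}=\|A_1\|_{S_2}$. Hence $A_1R=\int R_ha(h)\,d\nu$ in $L^2_\rho(\V)$, and
\[
M:=\int\|R_h\|_\rho\|a(h)\|\,d\nu\le\sqrt2\,N^{1-1/p}w_N\|A\|_{S_r}.
\]
If $M>0$, sample $N$ points independently with density $\|R_h\|_\rho\|a(h)\|/M$. The importance-weighted average of the $R_ha(h)$ has mean $A_1R$ and variance at most $M^2/N$. Add a realization with error at most $M/\sqrt N$ to $\Pi G$. This yields a network with at most $3N$ neurons and error at most $2\sqrt2\,N^{1/2-1/p}w_N\|A\|_{S_r}$. Since $2\sqrt2<3$, the first assertion follows.

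The inner weights can be chosen in the support of $\nu$, and the outer weights lie in the closure of the range of $A$. Applying the construction to $P_n^\V G\circ P_m^\U$ and using (b) proves the second assertion.

\subsection{The Lower Bound}

Fix an orthonormal sequence $(\psi_i)$ in $\V$. The next lemma, which uses the classical maximal-volume choice, also supplies the hard instances in Section~\ref{s6}.

\begin{lemma}\label{l:bern}
If $w_{2n}>0$, there are functions $e_1,\dots,e_n$, orthonormal in $L^2_\rho$, such that for every $X\in\R^{n\times n}$ the map $G_X=\sum_{i,j}X_{ij}e_j\psi_i$ satisfies
\[
\|G_X\|_{\VV_p}\le2\sqrt n\,w_{2n}^{-1}\|X\|_{S_r}.
\]
\end{lemma}

\begin{proof}
Choose $h_1,\dots,h_{2n}$ maximizing $D_{2n}$. The maximum is positive because $w_{2n}>0$. By \eqref{gram}, each $\phi_{h_i}$ is a neuron farthest from the span of the other $2n-1$, so this distance is at least $w_{2n}$. The inverse squares of these distances are the diagonal entries of $\Gamma^{-1}$, where $\Gamma$ is the Gram matrix. Thus $\tr\Gamma^{-1}\le2n/w_{2n}^2$, and $\Gamma$ has $n$ eigenvalues $\gamma_j\ge w_{2n}^2/2$. Let $c_j\in\R^{2n}$ be corresponding orthonormal eigenvectors, and let $\nu$ be uniform on the $h_i$. The operator
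\[
J:L^2(\nu)\to\R^n,\qquad (Jf)_j=\gamma_j^{-1/2}\sum_ic_{ji}f(h_i),
\]
has norm at most $2\sqrt n/w_{2n}$. The functions $e_j=(J\Phi)_j$ are orthonormal. Identifying $\R^n$ with the span of $\psi_1,\dots,\psi_n$, we have $G_X=XJ\Phi$.
\end{proof}

Taking $X=\frac12w_{2n}n^{-1/p}I$ gives a map $G^{(n)}$ with $\|G^{(n)}\|_{\VV_p}\le1$ and $\|G^{(n)}\|_\rho=\frac12w_{2n}n^{1/2-1/p}$. If $F$ has rank at most $n/2$ and $P$ projects onto the span of its range, then
\begin{equation}\label{far}
\|G^{(n)}-F\|_\rho^2\ge\tfrac14w_{2n}^2n^{-2/p}\sum_{i\le n}\|(I-P)\psi_i\|^2\ge\tfrac18w_{2n}^2n^{1-2/p}.
\end{equation}
With $n=2N$, this proves Theorem~\ref{t:app}(2), which is trivial if $w_{4N}=0$. \qed

\subsection{Gaussian Widths}

Write $u=\sum_j\sqrt{\lambda_j}\,x_jy_j$, with $(y_j)$ orthonormal and $(x_j)$ independent standard normal. Let $H_l$ be the normalized Hermite polynomials and $\varphi$ the normal density. Expand $(b+t)_+=\sum_lc_l(b)H_l(t)$. Integration by parts gives $|c_1(b)|\le1$ and $|c_l(b)|=|\varphi^{(l-2)}(-b)|/\sqrt{l!}$ for $l\ge2$. By Fourier inversion,
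\[
|\varphi^{(k)}(b)|\le\frac1{2\pi}\int|t|^ke^{-t^2/2}dt\asymp\sqrt{k!}\,(k+1)^{-1/4},
\]
with equality in the first step when $b=0$ and $k$ is even. Therefore
\begin{equation}\label{herm}
\sup_bc_l(b)^2\le Cl^{-5/2}\quad(l\ge1),\qquad c_l(0)^2\ge cl^{-5/2}\quad(l\ge2\text{ even}).
\end{equation}

\noindent\textbf{Lower bounds.}
Let $d,k\ge2$, let $\theta$ be uniform on the unit sphere of $\R^d$, and let $\nu_d$ be the law of
\[
h=\Big(0,\sum_{j\le d}\sqrt{\lambda_d/\lambda_j}\,\theta_jy_j\Big)\in\B .
\]
Then $\phi_h=\sqrt{\lambda_d}\,(\theta\cdot x)_+$. Let $\Psi_\theta$ be the projection of $(\theta\cdot x)_+$ onto the Hermite degrees $l\ge k$, and put $\kappa=\sum_{l\ge k}c_l(0)^2\ge ck^{-3/2}$. We have $\ip{\Psi_\theta}{\Psi_{\theta'}}=\sum_{l\ge k}c_l(0)^2(\theta\cdot\theta')^l$. Hence $\Sigma=\E\,\Psi_\theta\otimes\Psi_\theta$ has trace $\kappa$, and
\[
\|\Sigma\|_{S_2}^2\le\kappa^2q_{d,k},\qquad q_{d,k}:=\E(\theta\cdot\theta')^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{2i+d}.
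\]
The $N$ largest eigenvalues of $\Sigma$ sum to at most $\kappa\sqrt{Nq_{d,k}}$. Projection does not increase distances, so \eqref{tail} gives
\begin{equation}\label{glow}
w_N^2\ge t_N(\nu_d)\ge c\lambda_dk^{-3/2}\qquad\text{whenever }Nq_{d,k}\le\tfrac14 .
\end{equation}
For $d=2s+1$ the product telescopes and $q_{d,k}\le C_sk^{-s}$. This gives $w_N^2\ge c_sN^{-3/(2s)}$ for every $s\ge1$. For $k=d$ every factor is at most $3/4$. Taking $d=\lceil\log_{4/3}(4N)\rceil$ gives $t_N(\nu_d)\ge c(\log N)^{-\alpha-3/2}$ when $\lambda_j\asymp j^{-\alpha}$.

\noindent\textbf{Upper bound.}
Fix $k\ge1$ and put $\tau_j=(j/k)^{2\alpha/3}$. Let $E$ be spanned by the products $H_{\mathbf i}(x)=\prod_jH_{i_j}(x_j)$ with $\sum_j\tau_ji_j\le k$. Then
\[
\log\dim E\le k-\sum_j\log(1-e^{-\tau_j})\le k-k\int_0^\infty\log\big(1-e^{-t^{2\alpha/3}}\big)\,dt=C_\alpha k .
\]
A neuron has the form $(b+\sum_ja_jx_j)_+$ with $\sum_ja_j^2/\lambda_j\le1$. If $s:=|a|=0$, it is constant and lies in $E$. Otherwise put $\theta=a/s$ and recall that
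\[
H_l(\theta\cdot x)=\sum_{|\mathbf i|=l}\binom{l}{\mathbf i}^{1/2}\theta^{\mathbf i}H_{\mathbf i}(x).
\]
The squared coefficients form a multinomial distribution. Let $X_1,X_2,\dots$ be independent, each equal to $\tau_j$ with probability $\theta_j^2$, and let $X^*=\sup_l(X_1+\dots+X_l)/l$. By \eqref{herm},
\[
\begin{aligned}
\dist(\phi_h,E)^2&=s^2\sum_{l\ge1}c_l(b/s)^2\,\mathbb P\{X_1+\dots+X_l>k\}\\
&\le Cs^2\,\E\sum_{l>k/X^*}l^{-5/2}\le Cs^2k^{-3/2}\,\E(X^*)^{3/2}.
\end{aligned}
\]
The averages form a reverse martingale, so Doob's inequality gives $\E(X^*)^{3/2}\le3^{3/2}\,\E X_1^{3/2}$. Finally,
\[
s^2\,\E X_1^{3/2}=\sum_ja_j^2(j/k)^\alpha\le k^{-\alpha}\sup_j\lambda_jj^\alpha .
\]
Choosing $k=\lfloor C_\alpha^{-1}\log N\rfloor$ for large $N$ completes the proof of Theorem~\ref{t:gauss}. \qed

\section{Proofs of Theorems \ref{t:stat} and \ref{t:erm}}\label{s6}

Write $\|F\|_K^2=K^{-1}\sum_k\|F(u_k)\|^2$ and $\ip{F}{\varepsilon}_K=K^{-1}\sum_k\ip{F(u_k)}{\varepsilon_k}$. All suprema below can be restricted to countable dense subsets, so they are measurable. Note that $\E[\|\varepsilon\|^2\mid u]\le1$. For $F^\sharp\in\mathcal F_n$ and $D=\widehat G_n-F^\sharp$, near-minimality gives
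\[
\|\widehat G_n-G\|_K^2\le\|F^\sharp-G\|_K^2+2\ip{D}{\varepsilon}_K+1/K,
\]
and hence
\begin{equation}\label{basic}
\|D\|_K^2\le4\|F^\sharp-G\|_K^2+4\ip{D}{\varepsilon}_K+2/K .
\end{equation}

\subsection{A Risk Bound}

\begin{proposition}\label{p:risk}
For integers $K,n\ge3$ and $1\le N\le K^{1/8}$, put $\tilde w=w_N+N^{-1/4}$. Then, with $C$ depending only on $C_u$,
\[
\mathcal R_K(\widehat G_n)\le C\Big[n^{1-2/p}w_{\lfloor n/3\rfloor}^2+\frac{n^{1-1/p}\,\tilde w}{\sqrt K}+\frac{N^2\log K}{K^{1/(2p)}}+\frac{n^{2-2/p}\log^4K}{K}\Big].
\]
\end{proposition}

\begin{proof}
\emph{The comparator.} Approximate $G\circ P_m^\U$ by a network with at most $n$ neurons using Theorem~\ref{t:app}. Let $F^\sharp$ be the orthogonal projection of $G\circ P_m^\U$ onto the span of the outer weights of this network. It is at least as accurate as the network and lies in $\mathcal F_n$. By (b),
\begin{equation}\label{comp}
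\|F^\sharp-G\|_\rho^2\le C\big(K^{-1/2}+n^{1-2/p}w_{\lfloor n/3\rfloor}^2\big).
\end{equation}
The difference $D=\widehat G_n-F^\sharp$ lies in the class $\mathcal D$ of maps that factor through $P_m^\U$, have rank at most $2n$, and have $\VV_p$-norm at most $2$.

\emph{Removing a subspace of scalar functions.} Choose Borel functions $e_i$, at most $N$ in number and orthonormal in $L^2_\rho$, whose span is within $w_N+1/N$ of every neuron. Let $\Omega=\{\sum_ie_i^2\le N^2\}$, so that $\rho(\Omega^c)\le1/N$. Put
\[
\Pi F=\mathbf 1_\Omega\sum_ie_i\int e_iF\,d\rho,\qquad R_h=\phi_h-\Pi\phi_h .
\]
The Cauchy--Schwarz inequality gives $\int_{\Omega^c}\omega^2d\rho\le CN^{-1/2}$, and therefore
\begin{equation}\label{res}
\|R_h\|_\rho\le C\tilde w,\qquad |R_h-R_{h'}|\le(\omega+CN)\|h-h'\|,\qquad R_0=0 .
\end{equation}
By Bessel's inequality, $\ip{\Pi D}{\varepsilon}_K\le\|D\|_\rho Z$, where
\[
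Z^2=\sum_i\Big\|\frac1K\sum_k(\mathbf 1_\Omega e_i)(u_k)\,\varepsilon_k\Big\|^2,\qquad \E Z^2\le N/K .
\]
It remains to bound $Y=\sup_{D\in\mathcal D}\ip{D-\Pi D}{\varepsilon}_K$.

\emph{Splitting the noise.} The summands in $Y$ are centered. Symmetrize with independent standard normal variables $g_k$, and condition on the data. Let $S=\sum_k\varepsilon_k\otimes\varepsilon_k$ and $\ell=\lceil mN^3\log^2K\rceil$. Let $P$ project onto $\ell$ leading eigenvectors of $S$, and put $Q=I-P$. Then $\|QSQ\|\le\tr S/\ell$. By (b) and (c), the maps $PD$ and $QD$ have representations \eqref{rep} on $\B_m$ with total variations at most $C\ell^{1-1/p}$ and $Cn^{1-1/p}$, respectively. Consequently
\begin{equation}\label{split}
\E Y\le\frac CK\big(\ell^{1-1/p}\,\E Y_P+n^{1-1/p}\,\E Y_Q\big),\qquad Y_P=\sup_{h\in\B_m}\Big\|\sum_kg_kR_h(u_k)P\varepsilon_k\Big\|,
\end{equation}
and $Y_Q$ is defined in the same way. In $Y_P$, bound the contribution of $\phi_h$ by Lemma~\ref{l:con}, and that of $\Pi\phi_h$ by Bessel's inequality as above. This gives $\E Y_P\le C\sqrt{KN}$.

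For $Y_Q$, take a $K^{-2}$-net $H$ of $\B_m$ in norm, with $\log|H|\le Cm\log K$. By \eqref{res}, restricting $h$ to $H$ changes $\E Y_Q$ by at most $C$. For fixed $h$, the function $g\mapsto\|\sum_kg_kR_h(u_k)Q\varepsilon_k\|$ has Gaussian mean at most $V_h^{1/2}$, where $V_h=\sum_kR_h(u_k)^2\|\varepsilon_k\|^2$. Its Lipschitz constant is at most $(\max_k\omega(u_k)+CN)(\tr S/\ell)^{1/2}$. Gaussian concentration, followed by expectation over the data, yields
\[
\begin{aligned}
\E Y_Q&\le C+\big(\E\max_{h\in H}V_h\big)^{1/2}+C\sqrt{m\log K}\cdot N\sqrt{K\log K/\ell}\\
&\le\big(\E\max_{h\in H}V_h\big)^{1/2}+C\sqrt{K/N}.
\end{aligned}
\]
The summands of $V_h$ for which $\omega(u_k)$ or $\|\varepsilon_k\|$ exceeds $C\sqrt{\log K}$ contribute $O(1)$ to $\E\max_hV_h$. The others are at most $L=CN^2\log^2K$. For a sum $V$ of independent variables in $[0,L]$ we have $\E e^{V/L}\le e^{2\E V/L}$. Hence
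\[
\E\max_{h\in H}V_h\le CK\tilde w^2+L\log|H|+C\le CK\tilde w^2,
\]
because $L\log|H|\le CK^{3/4}\log^3K$ and $\tilde w^2\ge K^{-1/16}$. Thus $\E Y_Q\le C\sqrt K\,\tilde w$. Since $1-1/p\le1/2$, we also have $\ell^{1-1/p}\le CK^{1/2-1/(2p)}N^{3/2}\log K$. Now \eqref{split} becomes
\begin{equation}\label{EY}
\E Y\le C\big(N^2K^{-1/(2p)}\log K+n^{1-1/p}K^{-1/2}\tilde w\big).
\end{equation}

\emph{Conclusion.} Lemma~\ref{l:opt}, fact (c) and \eqref{basic} give
\[
\|D\|_\rho^2\le8\|F^\sharp-G\|_K^2+8\|D\|_\rho Z+8Y+4/K+Cn^{2-2/p}\Delta .
\]
Use $8\|D\|_\rho Z\le\frac12\|D\|_\rho^2+32Z^2$, take expectations, and insert \eqref{comp} and \eqref{EY}. The terms $K^{-1/2}$ and $N/K$ are absorbed by the third term of the claimed bound.
\end{proof}

\subsection{Proof of Theorem \ref{t:stat}}

Put $\eta=(p-1)^2/(8p)\in(0,1/16]$, so that $1/(2p)=1-p/2+4\eta$.

\noindent\textbf{Part (1).} Apply Proposition~\ref{p:risk} with $N=1$ and $n=\lceil K^{p/2}\rceil$. The first two terms are $O(K^{p/2-1})$. The last two are $O(K^{p/2-1-4\eta}\log K)$ and $O(K^{p-2}\log^4K)$, which are smaller.

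\noindent\textbf{Part (2).} We may assume $w_{2n}>0$. At least half of all $n\times n$ sign matrices $\Xi$ satisfy $\|\Xi\|\le C\sqrt n$. By Hoeffding's inequality, a Hamming ball of radius $n^2/4$ contains at most a fraction $e^{-n^2/8}$ of all sign matrices. A greedy choice therefore gives at least $\frac12e^{n^2/8}$ such matrices at mutual Hamming distances at least $n^2/4$. For a small absolute constant $c_1$, set
\[
\delta^2=c_1\min\{w_{2n}^2n^{-1-2/p},\ (Kn)^{-1}\}.
\]
Since $\|\Xi\|_{S_r}\le Cn^{1/p}$, Lemma~\ref{l:bern} places all the maps $G_{\delta\Xi}$ in the unit ball of $\VV_p$. Their mutual squared distances lie in $[\delta^2n^2,4\delta^2n^2]$.

Let the noise be independent of $u$, with law $N(0,I/(4n))$ on the span of $\psi_1,\dots,\psi_n$. Then $\E e^{\|\varepsilon\|^2}=(1-\frac1{2n})^{-n/2}\le2$. The Kullback--Leibler divergences between the sample laws are at most $8Kn^3\delta^2\le8c_1n^2$. For $n\ge n_0$, Fano's inequality \cite[Theorem 2.5]{Tsy} gives $\mathcal R_K^*\ge c\delta^2n^2$, as claimed.

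\noindent\textbf{Part (3).} Iterating the hypothesis gives $w_K\ge c(\log K)^{-C}$ and $w_{\lfloor K^a\rfloor}\asymp w_K$ for each fixed $a>0$. Part (2) with $n=\lceil(Kw_K^2)^{p/2}\rceil$ gives the lower bound.

For the upper bound take $N=\lfloor K^\eta\rfloor$ in Proposition~\ref{p:risk}, so that $\tilde w\le Cw_K$. If $p<2$, the first two terms are $O(K^{p/2-1}w_K^p)$. The last two are $O(K^{p/2-1-2\eta}\log K)$ and $O(K^{p-2}\log^4K)$, which are smaller by a power of $K$. If $p=2$, the first term is $O(w_K^2)$ and the others decay algebraically. The Gaussian case follows from Theorem~\ref{t:gauss} and Fernique's theorem. \qed

\subsection{Proof of Theorem \ref{t:erm}}

Put $\beta=K^{-1/r}=K^{1/2-1/p}$.

\noindent\textbf{Upper bound.} Take $F^\sharp=G\circ P_m^\U$, whose squared error is at most $CK^{-1/2}\le C\beta$. By (d) with $n=K$, we can write $D=D_1+D_2$ with $\|D_1\|_\VV\le3\beta\sqrt K$ and $\|D_2(u)\|\le3\beta\omega(u)$. Symmetrization and Lemma~\ref{l:con} give $\E\ip{D}{\varepsilon}_K\le C\beta$. Lemma~\ref{l:opt}, applied to $D_1$, gives
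\[
\|D\|_\rho^2\le8\|D\|_K^2+C\beta^2\big(K\Delta+\|\omega\|_K^2+1\big).
\]
Together with \eqref{basic}, this shows $\mathcal R_K(\widehat G_\infty)\le C\beta$.

\noindent\textbf{Lower bound.} We show that the estimator spends almost all of its norm on fitting the noise. Fix $0<\eta<1/4$, and put $\zeta=\eta/(2r)$ and $n=2\lceil K^{1/2+\eta}\rceil$. Take $G=G^{(n)}$ from \eqref{far}, so that $\|G\|_\rho^2\le C\beta K^{-4\zeta}$. Let $P$ project onto the span of $\psi_1,\dots,\psi_n$. Let $\varepsilon_k=\xi_k/2$, where the $\xi_k$ are independent of the inputs and uniform on $\{\pm\psi_{n+1},\dots,\pm\psi_{n+K^2}\}$. They are orthonormal with probability at least $1/2$.

Let $\nu=\nu_d$ be the measure in \eqref{glow} with $d=\lceil\log_{4/3}(4K)\rceil$. It is supported in $\B_m$ for large $K$. Apply the Gram--Schmidt process to $\Phi(u_1),\dots,\Phi(u_K)$ in $L^2(\nu)$, obtaining orthogonal vectors $z_k$ of norm one or zero. Then $\tau_k=\ip{z_k}{\Phi(u_k)}$ is the distance from $\Phi(u_k)$ to the span of its predecessors. The operators $\int\Phi\otimes\Phi\,d\rho$ and $\int\phi_h\otimes\phi_h\,d\nu$ have the same nonzero eigenvalues. Conditioning on the predecessors therefore gives
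\[
\E\tau_k^2\ge t_K(\nu)\ge c(\log K)^{-\alpha-3/2}.
\]
Since $\tau_k\le\omega(u_k)$, H\"older's inequality gives $\E\tau_k\ge(\E\tau_k^2)^{3/2}(\E\tau_k^4)^{-1/2}\ge K^{-o(1)}$. Put $\bar\tau=K^{-1}\sum_k\tau_k$, so that $\E\bar\tau^2\le C$. By the Paley--Zygmund and Markov inequalities, the following event has probability at least $K^{-o(1)}$: the $\xi_k$ are orthonormal, and
\[
\bar\tau\ge K^{-\zeta},\qquad\|\omega\|_K\le K^\zeta,\qquad\|G\|_K^2\le C\beta K^{-3\zeta}.
\]
We work on this event.

The map $F_0=\beta\sum_k\ip{z_k}{\Phi(\cdot)}\xi_k$ belongs to $\mathcal F_\infty$ and satisfies
\[
\|F_0\|_K\le\beta K^\zeta,\qquad 2\ip{F_0}{\varepsilon}_K=\beta\bar\tau .
\]
Put $F_1=(I-P)\widehat G_\infty$. Up to an additive constant, the empirical risk of $\widehat G_\infty$ equals
\[
\|F_1\|_K^2-2\ip{F_1}{\varepsilon}_K+\|P\widehat G_\infty-G\|_K^2 .
\]
For any representation $F_1=A\Phi$ we have $\sum_k\|A^*\xi_k\|^2\le K\beta^2\|A\|_{S_r}^2$, and so $2\ip{F_1}{\varepsilon}_K\le\beta\|\omega\|_K$. Comparison with the zero map then gives $\|F_1\|_K^2\le C\beta K^\zeta$.

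Let $t=\|P\widehat G_\infty\|_{\VV_p}$. The pinching inequality for $AA^*$ in $S_{r/2}$ shows that every $A\in S_r$ satisfies
\[
\|PA\|_{S_r}^r+\|(I-P)A\|_{S_r}^r\le\|A\|_{S_r}^r .
\]
Hence $\|F_1\|_{\VV_p}\le(1-t^r)^{1/r}\le1-\vartheta$, where $\vartheta=t^r/r\leq1$. Thus $F_1+\vartheta F_0\in\mathcal F_\infty$, and its range is orthogonal to that of $G$. Comparing its empirical risk with that of $\widehat G_\infty$ yields
\[
\vartheta\big(\beta\bar\tau-2\|F_1\|_K\|F_0\|_K-\|F_0\|_K^2\big)\le\|G\|_K^2+1/K\le C\beta K^{-3\zeta}.
\]
The subtracted terms are $O(\beta^{3/2}K^{2\zeta})$. This is $o(\beta K^{-\zeta})$ because $3\zeta<1/(2r)$. Therefore $\vartheta\le CK^{-2\zeta}$, and in particular $t=o(w_{2n})$.

By (a) and (d), $P\widehat G_\infty$ is within $Ct\,n^{-1/r}$ in $L^2_\rho(\V)$ of a map of rank at most $n/2$. Now \eqref{far} gives, for large $K$,
\[
\|\widehat G_\infty-G\|_\rho^2\ge\|P\widehat G_\infty-G\|_\rho^2\ge c\,w_{2n}^2n^{-2/r}.
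\]
Hence $\mathcal R_K(\widehat G_\infty)\ge K^{-(1+2\eta)/r-o(1)}$. Letting $\eta\downarrow0$ finishes the proof. \qed

\appendix

\section{Auxiliary Probabilistic Results}

The first lemma is a standard contraction estimate; a similar one is used in \cite{YS}.

\begin{lemma}\label{l:con}
For $x_k\in\overline\U$, $\xi_k\in\V$ and independent standard normal $g_k$,
\[
\E\sup_{h\in\B}\Big\|\sum_kg_k\ip{x_k}{h}_+\xi_k\Big\|\le2\sqrt2\Big(\sum_k\|x_k\|^2\|\xi_k\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Index by $h\in\B$ and $\|z\|\le1$, and let $(g_k')$ be an independent copy of $(g_k)$. The increments of $\sum_kg_k\ip{x_k}{h}_+\ip{\xi_k}{z}$ are dominated in $L^2$ by those of
\[
\sqrt2\sum_k\big(g_k\|\xi_k\|\ip{x_k}{h}+g_k'\|x_k\|\ip{\xi_k}{z}\big).
\]
Apply the Sudakov--Fernique and Cauchy--Schwarz inequalities.
\end{proof}

We also use a consequence of \cite[Theorem 1]{SST} for the squared loss. Let $\mathcal H$ be a class of real functions bounded by $M$, and let $\mathfrak R_K$ be its worst-case Rademacher complexity on $K$ points. Then, with probability at least $1-\delta$, all $f\in\mathcal H$ satisfy
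\begin{equation}\label{sst}
\|f\|_\rho^2\le2\|f\|_K^2+C\big(\mathfrak R_K^2\log^3K+M^2K^{-1}\log(1/\delta)\big).
\end{equation}

\begin{lemma}\label{l:opt}
Under Assumption~\ref{ass}, there is a random variable $\Delta\ge0$ with $\E\Delta\le CK^{-1}\log^4K$ such that, for all $F\in\VV(\U;\V)$,
\[
\|F\|_\rho^2\le2\|F\|_K^2+\Delta\|F\|_\VV^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the supremum of $\|f\|_\rho^2-2\|f\|_K^2$ over the unit ball of $\VV(\U;\R)$. Choose $M=C\sqrt{\log K}$ with $\int_{\omega>M}\omega^2d\rho\le1/K$. By Lemma~\ref{l:con}, the class of truncations $f\mathbf 1_{\{\omega\le M\}}$ has $\mathfrak R_K\le CM/\sqrt K$. Apply \eqref{sst} with $\delta=1/K$, and use $\Delta\le\|\omega\|_\rho^2$ on the exceptional event. This bounds $\E\Delta$.

For $F=A\Phi$ and an orthonormal basis $(z_i)$ of $\V$, we have $\sum_i\|\ip{F}{z_i}\|_\VV^2\le\sum_i\|A^*z_i\|^2=\|A\|_{S_2}^2$. Sum the scalar inequality over $i$ and take the infimum over representations.
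\end{proof}

\section{Proof of Proposition \ref{p:scale}}\label{aB}

Let $G_i=A_i\Phi$ have measures $\nu_i$, with $a_i=\|A_i\|_{S_r}>0$ and $a=\sum_ia_i<\infty$. Put $\nu=\sum_i(a_i/a)\nu_i$. The map $f\mapsto(\sqrt{a_i/a}\,f)_i$ embeds $L^2(\nu)$ isometrically in $\bigoplus_iL^2(\nu_i)$. Compose it with the row operator $(\sqrt{a/a_i}\,A_i)_i$. The result $A$ represents $\sum_iG_i$, and since $r\ge2$,
\[
\|A\|_{S_r}^2\le\Big\|\sum_i\frac a{a_i}A_iA_i^*\Big\|_{S_{r/2}}\le a^2 .
\]
This proves the triangle inequality and completeness. Definiteness follows from (a).

\noindent\textbf{Proof of (1).}
A Hilbert--Schmidt operator has the form $Af=\int f\mathbf a\,d\nu$ with $\|\mathbf a\|_{L^2(\nu;\V)}=\|A\|_{S_2}$. The measure $\mathbf a\nu$ then has total variation at most $\|A\|_{S_2}$. Conversely, given a polar decomposition $d\Lambda=\lambda\,d|\Lambda|$, take $\nu=|\Lambda|/\|\Lambda\|_{\rm TV}$ and $\mathbf a=\|\Lambda\|_{\rm TV}\lambda$. Hence $\VV_1=\VV$ isometrically.

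Restricting $A$ to $C(\B)$ gives $\|G\|_\WW\le\|G\|_{\VV_2}$. The other inequality is the little Grothendieck theorem \cite[Section 5]{Pis}: for every bounded $L:C(\B)\to\V$ there is a probability measure $\nu$ with $\|Lf\|\le\sqrt{\pi/2}\,\|L\|\,\|f\|_{L^2(\nu)}$ for all $f$.

\noindent\textbf{Proof of (2).}
Suppose that $T=A\Phi$. Define $W:\U\to L^2(\nu)$ by $(Wu)(h)=\ip{(0,u)}{h}$, so that $\|W\|_{S_2}\le1$. As in \cite{YS}, letting $s\to\infty$ in $Tu=A\Phi(su)/s$ gives $Tu=A[(Wu)_+]$. Subtracting the same identity for $-u$ gives $2T=AW$. H\"older's inequality yields $2\|T\|_{S_p}\le\|A\|_{S_r}$.

Conversely, let $Tu=\sum_js_j\ip{u}{y_j}z_j$ be a singular value expansion with $s_j>0$ and $\sum_js_j^p=1$. Let $\nu$ give mass $s_j^p/2$ to each of $(0,y_j)$ and $(0,-y_j)$, and put
\[
Af=\sum_js_j\big(f(0,y_j)-f(0,-y_j)\big)z_j .
\]
Then $A\Phi=T$. The functionals in parentheses are orthogonal and have norms $2s_j^{-p/2}$. If $p=2$, it follows that $\|A\|=2$. If $p<2$, the singular values of $A$ are $2s_j^{1-p/2}=2s_j^{p/r}$, so $\|A\|_{S_r}=2$. \qed

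\section{Proof of Proposition \ref{p:weak}}\label{aC}

Sufficiency is immediate. For necessity we use the decomposition of a scalar network into a linear part and an even measure, which is well known in finite dimensions; see the discussion in \cite{FHLS}.

Let $\mathsf S$ be the unit sphere of $\overline\U$. Use $t_+=(t+|t|)/2$, normalize the neurons, and write the constant function $1$ as $|\ip{\bar u}{(1,0)}|$. This shows that every $f\in\VV(\U;\R)$ has a representation
\begin{equation}\label{even}
f(u)=\ip{u}{a}+\int_{\mathsf S}|\ip{\bar u}{h}|\,d\mu(h),\qquad\mu\text{ even},\qquad\|a\|+\|\mu\|_{\rm TV}\le2\|f\|_\VV .
\end{equation}

The pair $(a,\mu)$ is unique. Indeed, suppose that it represents zero. Scaling $u$ to infinity shows that $u\mapsto\ip{u}{a}$ is even, so $a=0$. By homogeneity and continuity, $\int|\ip{x}{h}|\,d\mu=0$ for all $x\in\overline\U$. The cosine transform is injective on even measures in finite dimensions \cite[Section 3.5]{Sch}. Hence $\int g(Ph)\,d\mu=0$ for every finite-rank orthogonal projection $P$ and every norm-continuous, positively $1$-homogeneous $g$ that is bounded on $\mathsf S$. Letting $P\uparrow I$ gives $\int g\,d\mu=0$, and so $\mu=0$.

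Thus $f\mapsto(a,\mu)$ is linear and bounded. By the closed graph theorem, so is the map $z\mapsto\ip{G(\cdot)}{z}$ from $\V$ to $\VV(\U;\R)$. Let $(a_z,\mu_z)$ be the pair in \eqref{even} for $\ip{G(\cdot)}{z}$. Define bounded operators $T:\U\to\V$ and $L:C(\B)\to\V$ by
\[
\ip{Tu}{z}=\ip{u}{a_z},\qquad\ip{Lf}{z}=2\int f\,d\mu_z .
\]
Since each $\mu_z$ is even, \eqref{even} gives $G=T+L\Phi$, and $L\Phi\in\WW$. \qed

\begin{thebibliography}{99}\small
\bibitem{AGM} B.~Adcock, M.~Griebel, G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{Bar} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{BM} L.~Birg\'e, P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.
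\bibitem{CGHL} S.~Cao, R.~Guo, D.~Z.~Huang, N.~Liu. Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101.
\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem{DU} J.~Diestel, J.~J.~Uhl. \emph{Vector Measures}. AMS, 1977.
\bibitem{EMW} W.~E, C.~Ma, L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55, 2022.
\bibitem{FHLS} D.~Freeman, Q.~Hu, R.~Liu, J.~Shen. The geometry of Banach space operator-valued measures with cyclic dilations. arXiv:2611.29222.
\bibitem{GS} V.~Guruswami, A.~K.~Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem{Kor} Y.~Korolev. Two-layer neural networks with values in a Banach space. \emph{SIAM J. Math. Anal.} 54, 2022.
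\bibitem{KRG} G.~Kur, A.~Rakhlin, A.~Guntuboyina. On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046.
\bibitem{Lan} S.~Lanthaler. Operator learning with PCA-Net: upper and lower complexity bounds. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{LLS} W.~Li, F.~Liu, L.~Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.
\bibitem{LS} R.~Liu, J.~Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709.
\bibitem{Liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{Pis} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge, 2014.
\bibitem{SPLN} J.~Shenouda, R.~Parhi, K.~Lee, R.~D.~Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. \emph{J. Mach. Learn. Res.} 25, 2024.
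\bibitem{SX} J.~W.~Siegel, J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
\bibitem{SST} N.~Srebro, K.~Sridharan, A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VSS} G.~Vardi, O.~Shamir, N.~Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
\bibitem{WL} L.~Wu, J.~Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. arXiv:2108.04964.
\bibitem{YS} J.-Q.~Yang, L.~Shi. Variation spaces for encoder--decoder neural operators: approximation and generalization. arXiv:2606.01244.
\end{thebibliography}

\end{document}
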